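\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}}
\newcommand{\prt}[1]{\par\medskip\noindent{\it #1.}}
\newcommand{\done}{\hfill\(\Box\)}

\begin{document}

\title{Optimal sampling for the estimation of the drift parameter of continuous time AR(1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact asymptotic minimax risk for the drift of a Gaussian continuous time AR(1) process with unknown innovation variance, over all estimators and all sampling schemes that respect a minimum separation. Each sampling time may depend on the earlier observations. One data driven scheme attains this risk at every parameter value, with a bias smaller than every power of $1/n$. We also find the best distribution for independent spacings and show that it is always strictly inferior. For the innovation variance, uniform sampling at the minimum separation cannot be improved.
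\end{abstract}

\section{Introduction}

When observations of a continuous time process are costly, the choice of the sampling times matters as much as the choice of the estimator. We treat the two choices together for the continuous time AR(1), or Ornstein--Uhlenbeck (OU), process. This is the stationary solution of
\[
dX_t=-\alpha X_t\,dt+\sigma\,dW_t,
\]
where $W$ is a Wiener process. Both the drift $\alpha>0$ and the innovation variance $\sigma^2>0$ are unknown. The number of samples is fixed, and successive samples must be at least $\delta\ge0$ apart.

For uniform sampling, the usual drift estimator has a bias of order $1/n$, which has been studied by \citet{TC} and \citet{Yu}. Its variance is smallest, about $6.18\,\alpha^2/n$, at the spacing $0.7968/\alpha$. This was observed by \citet{Strey}, who also suggested tuning the spacing from a pilot sample. Deterministic designs for OU models are studied by \citet{KS} and \citet{ZB}. The value of a few closely spaced points for estimating covariance parameters is familiar in spatial statistics \citep{ZS}.

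For independent spacings with a density and a finite mean, \citet{SL} proposed moment estimators of $\alpha$ and $\sigma^2$. Their main theorem, whose proof uses normality, gives the terms of order $1/n$ in the bias and the variance. They optimized these terms over exponential and shifted exponential spacings, and noted that the best spacing distribution was not known. \citet{AM} analyzed likelihood estimators under such renewal sampling. For L\'evy driven models, asymptotic normality was proved for moment estimators by \citet{BC} and for the Whittle estimator by \citet{BFS}.

The closest work on adaptive sampling is \citet{JH}. They maximize the Fisher information for a single unknown parameter of a diffusion by dynamic programming, consider also the long run average information, and evaluate the resulting policies by simulation. Their optimal policy depends on the unknown parameter, and they prove no risk bound. \citet{LZ} prove local asymptotic minimax optimality for the sequential selection of experiments that do not share an evolving state. In our problem each spacing changes the state from which the next one starts.

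Here, we improve the theorem of \citet{SL} in two steps. First, for every spacing distribution, we reduce the bias from order $1/n$ to $O(n^{-q})$ for all $q$, and the variance to the information bound (Theorem~1). Second, we optimize over all sampling schemes. Theorems~2 and~3, our main results, show that the smallest possible mean squared error for the drift is asymptotically
\[
\frac{\alpha^2}{nJ(\alpha\delta)},
\]
where $J$ is determined by a Bellman equation in one variable. It is attained without knowledge of the parameters and with the same negligible bias. For every $\delta$ it is strictly below what any scheme independent of the process can achieve. For instance, if $\alpha\delta\le\frac12\log2$, it is below $5\alpha^2/n$, while all such schemes stay above $6\alpha^2/n$. Proposition~3 answers the question about the best spacing distribution. The proofs are given in the Appendix.

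\section{Estimation of parameters}\label{s2}

Let $\theta=(\alpha,\sigma^2)$ and $\eta=\sigma^2/(2\alpha)$. The process is observed at $0=t_0<t_1<\dots<t_n$, and $\Delta_k=t_{k+1}-t_k$. A {\it sampling scheme} prescribes each $\Delta_k\ge\delta$ as a measurable function of $X_{t_0},\dots,X_{t_k}$ and of a random element $U$. Here $U$ is independent of $X$ and its law does not involve $\theta$. The scheme may depend on $n$. It is {\it non-adaptive} if the spacings are functions of $U$ alone, as in deterministic and renewal sampling. An estimator is a function of $U$ and the observations.

Put $z_k=X_{t_k}/\sqrt\eta$, $s_k=\alpha\Delta_k$ and $\mathcal F_k=\sigma(U,X_{t_0},\dots,X_{t_k})$. By the strong Markov property,
\begin{equation}\label{rec}
z_{k+1}=e^{-s_k}z_k+\sqrt{1-e^{-2s_k}}\;\xi_k,
\end{equation}
where $\xi_k$ is standard normal and independent of $\mathcal F_k$. Define
\[
h(s)=\frac{2s}{e^{2s}-1},\qquad a(s)=\frac{s^2}{e^{2s}-1},\qquad r_c(z,s)=z^2a(s)+\tfrac12\{h(s)-c\}^2,
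\]
extended by continuity to $s\in[0,\infty]$, and
\[
M(j,c)=\begin{pmatrix}j+\frac12(1-c)^2&-\frac12(1-c)\\[2pt]-\frac12(1-c)&\frac12\end{pmatrix}.
\]
With respect to $(\log\alpha,\log\sigma^2)$, the conditional mean of $X_{t_{k+1}}$ has gradient $(-s_ke^{-s_k}X_{t_k},0)$, and the logarithm of its conditional variance has gradient $(h(s_k)-1,1)$. Its conditional Fisher information in these coordinates is therefore $I(z_k,s_k)$, where $I(z,s)=M(z^2a(s),h(s))$. For every real $c$,
\begin{equation}\label{dir}
(1,1-c)\,I(z,s)\,(1,1-c)^\top=r_c(z,s).
\end{equation}
Further, under any distribution of $(z,s)$ with $Ez^2<\infty$,
\begin{equation}\label{avg}
E\,I(z,s)=M\big(E\,r_c(z,s),\,c\big),\qquad c=E\,h(s).
\end{equation}

We now construct the estimator. Let $F$ be a known distribution on $(0,\infty)$ and $g(\alpha)=\int e^{-\alpha t}dF(t)$. The map $\theta\mapsto\mu=(\eta,\eta g(\alpha))$ is a bijection onto $\mathcal C=\{(x_1,x_2):0<x_2<x_1\}$, with inverse
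\[
\Psi(x_1,x_2)=\big(g^{-1}(x_2/x_1),\;2x_1g^{-1}(x_2/x_1)\big).
\]
For large $n$, let $m=\lfloor n^{4/5}\rfloor$, $p=\lceil\log n\rceil$ and $N=n-(2p+1)m$, so that $N/n\to1$. Divide the indices $k=0,\dots,n-1$, in this order, into a {\it pilot block} of size $m$, a {\it main block} $\mathcal M$ of size $N$, and $p$ {\it final blocks} of size $2m$ each. Outside $\mathcal M$, each spacing is drawn from $F$ independently of the past. Inside $\mathcal M$ we allow any scheme for the moment.

Let $\mu_0$ be the average of $(X_{t_k}^2,X_{t_k}X_{t_{k+1}})$ over the pilot block, replaced by $(1,\frac12)$ if it is not in $\mathcal C$. Then $\tilde\theta=(\tilde\alpha,\tilde\sigma^2)=\Psi(\mu_0)$ is the moment estimator of \citet{SL}, up to an end term. For $1\le i\le p$, let $\mu_i$ be the average of the same vector over the second half of the $i$th final block.

Let $j_\alpha>0$ and $c_\alpha$ be known continuous functions of $\alpha$, to be chosen so that $M(j_\alpha,c_\alpha)$ is the information per sample in the main block. With $D_\theta=\operatorname{diag}(\alpha,\sigma^2)$, put
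\[
\Sigma(\theta)=D_\theta M(j_\alpha,c_\alpha)^{-1}D_\theta .
\]
Let $L(\vartheta)$ be the sum over $k\in\mathcal M$ of the log transition densities from $X_{t_k}$ to $X_{t_{k+1}}$ at the parameter $\vartheta$. Define
\begin{align}
G(x)&=\Psi(x)+N^{-1}\,\Sigma(\tilde\theta)\,(\nabla L)(\Psi(x)),\qquad x\in\mathcal C,\notag\\
R&=G(\mu_0)+\sum_{i=1}^p\frac1{i!}\,G^{(i)}(\mu_0)[\mu_1-\mu_0,\dots,\mu_i-\mu_0],\label{R}
\end{align}
where $G^{(i)}$ is the $i$th derivative in $x$, viewed as a multilinear map. Our estimator $\hat\theta=(\hat\alpha,\hat\sigma^2)$ is the point of $[1/n,n]^2$ nearest to $R$.

The term $G(\mu_0)$ is the classical one-step estimator. The other terms remove its bias. Estimating the factors of a Taylor expansion on separate subsamples is a known device for smooth functionals; see \citet{JiaoHan}, \citet{KL} and \citet{CK}. We apply it to the random function $G$. Since $G(\mu)-\theta$ is a martingale sum, the correction remains valid when the main block is sampled adaptively.

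\section{Bias and variance of the estimator}\label{s3}

Limits and orders of magnitude in $n$ are uniform over $\theta$ in an arbitrary compact subset of $(0,\infty)^2$, and over the indices $i$ and $k$. We call an event {\it overwhelming} if its complement has probability $O(n^{-q})$ for every $q$. We write $Y=\Ot(b_n)$ if $\{|Y|\le n^\epsilon b_n\}$ is overwhelming for every $\epsilon>0$. The only property of the main block that we need is
\begin{equation}\label{S}
\bar I:=\frac1N\sum_{k\in\mathcal M}I(z_k,s_k)=M(j_{\tilde\alpha},c_{\tilde\alpha})+\Ot(n^{-1/5}).
\end{equation}

\head{Proposition 1.} {\it
(i) For any scheme in the main block, $\mu_i-\mu=\Ot(n^{-2/5})$ for $0\le i\le p$, and $\tilde\theta-\theta=\Ot(n^{-2/5})$.

(ii) If all the spacings are independent copies of $\Delta\sim F$, independent of $X$, then (\ref{S}) holds with
\begin{equation}\label{jF}
j_\alpha=E\,a(\alpha\Delta)+\tfrac12\Var h(\alpha\Delta),\qquad c_\alpha=E\,h(\alpha\Delta).
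\end{equation}}

\head{Proposition 2.} {\it If (\ref{S}) holds, then $E[\hat\theta]-\theta=O(n^{-q})$ for every $q$, and $n\Cov[\hat\theta]\to\Sigma(\theta)$. Moreover, for each $\theta$, $\sqrt n(\hat\theta-\theta)$ is asymptotically normal with mean zero and covariance $\Sigma(\theta)$.}

\bigskip\noindent
The diagonal entries of $M(j,c)^{-1}$ are $1/j$ and $2+(1-c)^2/j$. Propositions~1 and~2 thus give the following result.

\head{Theorem 1.} {\it Consider renewal sampling with any known spacing distribution $F$ on $(0,\infty)$, and take $j_\alpha,c_\alpha$ from (\ref{jF}).
\begin{enumerate}
\item For every $q$,
\[
\lim_{n\to\infty}n^q\{E[\hat\alpha]-\alpha\}=\lim_{n\to\infty}n^q\{E[\hat\sigma^2]-\sigma^2\}=0.
\]
\item The variances satisfy
\[
\lim_{n\to\infty}n\Var[\hat\alpha]=\frac{\alpha^2}{j_\alpha},\qquad
\lim_{n\to\infty}n\Var[\hat\sigma^2]=\sigma^4\Big\{2+\frac{(1-c_\alpha)^2}{j_\alpha}\Big\}.
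\]
\end{enumerate}}

Neither a density nor a finite mean is required of $F$. The variances are those given by the inverse Fisher information, as for the full likelihood estimator of \citet{AM}.

For the moment estimator of $\alpha$, \citet{SL} state the variance constant $\{1+g(2\alpha)-2g(\alpha)^2\}/g'(\alpha)^2$. Their calculation for the lag one sample moment leaves out the variance of its conditional mean given the times, which is asymptotically $\eta^2\{g(2\alpha)-g(\alpha)^2\}/n$. With this term restored, the constant is
\begin{equation}\label{mom}
\{1+2g(2\alpha)-3g(\alpha)^2\}/g'(\alpha)^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $\alpha^2g'(\alpha)^2\le\{1-g(2\alpha)\}E\,a(\alpha\Delta)$, and hence $\alpha^2/j_\alpha\le\{1-g(2\alpha)\}/g'(\alpha)^2$. Unless $F$ is degenerate, $g(2\alpha)>g(\alpha)^2$, so our constant is strictly smaller than both versions.

\section{Optimal sampling scheme}\label{s4}

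Write $d=\alpha\delta$. We first consider renewal sampling. By Theorem~1, the best distribution $\nu$ of $\alpha\Delta$ maximizes
\[
\Phi(\nu)=\int a\,d\nu+\tfrac12\Var_\nu h
\]
among distributions on $[d,\infty]$. Denote the maximum by $K(d)$. Let $s_*\approx0.7968$ be the positive root of $s=1-e^{-2s}$.

\head{Proposition 3.} {\it
(i) $K(d)=\min_{0\le c\le1}\max_{s\ge d}r_c(1,s)$, and the maximizer $\nu_d$ of $\Phi$ is unique.

(ii) The equation $r_{h(s_*)}(1,s)=a(s_*)$ has exactly one root $d_*\approx0.29$ in $(0,s_*)$. If $d\ge d_*$, then $\nu_d$ is the point mass at $\max(d,s_*)$. If $d<d_*$, then $\nu_d$ consists of exactly two atoms, at $d$ and at some $b\in(d,\infty)$. With $c=\int h\,d\nu_d$, they satisfy $r_c(1,d)=r_c(1,b)$ and $\partial_sr_c(1,b)=0$.

(iii) $K(d)<1/6$ for all $d\ge0$.}

\bigskip
Thus no density is optimal, and uniform sampling is the best renewal scheme exactly when $\alpha\delta\ge d_*$. When $\delta=0$, the atom at zero is a limit of admissible short spacings.

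We now turn to adaptive sampling. A spacing is informative about the drift when it starts from a large $|z_k|$, whereas a long wait replaces a small $|z_k|$ by a fresh draw. To balance these effects, let $\xi$ be standard normal and define
\[
P_sv(z)=E\,v\big(e^{-s}z+\sqrt{1-e^{-2s}}\,\xi\big),\qquad
T_{c,d}v(z)=\max_{d\le s\le\infty}\{r_c(z,s)+P_sv(z)\}.
\]
Let $\mathcal V$ be the set of even functions $v$ such that $v(0)=0$ and both $v(z)$ and $z^2/4-v(z)$ are nondecreasing in $|z|$. We give it the topology of locally uniform convergence.

\head{Proposition 4.} {\it
(i) For $c\in[0,1]$ and $d\ge0$ there is a unique number $\rho(c,d)$ such that
\begin{equation}\label{bell}
T_{c,d}v=v+\rho(c,d)
\end{equation}
has a solution $v\in\mathcal V$. Starting from the zero function, for every $k\ge1$,
\begin{equation}\label{iter}
0\le\rho(c,d)-k^{-1}(T_{c,d}^k0)(0)\le k^{-1/2}.
\end{equation}

(ii) The function $\rho(\cdot,d)$ has a unique minimizer $c^*(d)$ in $[0,1]$. Both $c^*(d)$ and
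\[
J(d)=\min_{0\le c\le1}\rho(c,d)
\]
are continuous in $d$. A solution $v_{c,d}$ of (\ref{bell}) can be chosen to be Borel in $(c,d)$.}

\bigskip\noindent
Equation (\ref{bell}) is the average reward equation of Markov decision theory \citep{HL}. The minimum over $c$ accounts for the unknown $\sigma^2$. By (\ref{iter}), $J$ can be computed to any accuracy.

\head{Proposition 5.} {\it
(i) For every $d\ge0$, $K(d)<J(d)\le\min\{9/32,\;K(d)\coth d\}$.

(ii) If $d\le\frac12\log2$, then $J(d)>1/5$.}

\bigskip\noindent
The next theorem holds at every sample size. Let $B(d)=2+\{1-h(d)\}^2/a(d)$, with the limiting value $B(0)=2$.

\head{Theorem 2.} {\it Fix $\theta$, $\delta\ge0$, $\epsilon>0$ and $n\ge1$. Let the suprema below run over $\theta'=(\alpha',\sigma'^2)\in[\alpha,\alpha e^\epsilon]\times[\sigma^2,\sigma^2e^\epsilon]$. For every sampling scheme and all estimators $\check\alpha$, $\check\sigma^2$,
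\begin{align}
\sup E_{\theta'}(\check\alpha-\alpha')^2&\ge\frac{\alpha^2}{nJ(\alpha\delta)+1+4\pi^2/\epsilon^2},\label{lb1}\\
\sup E_{\theta'}(\check\sigma^2-\sigma'^2)^2&\ge\frac{\sigma^4}{n/B(\alpha\delta)+1+4\pi^2/\epsilon^2}.\label{lb2}
\end{align}
For non-adaptive schemes, (\ref{lb1}) holds with $K$ in place of $J$.}

\bigskip
By Theorem~1 and Proposition~3, the constant $K$ is sharp for non-adaptive schemes. The constant $B$ is sharp as well. If $\delta>0$, Theorem~1 attains it at every $\theta$ with all spacings equal to $\delta$. If $\delta=0$, it is approached by short equal spacings. So adaptation does not help for the innovation variance.

To attain (\ref{lb1}), take $F$ to be the point mass at $\delta+1$ and sample the main block as follows.
\begin{enumerate}
\item From the pilot block, compute $\tilde d=\tilde\alpha\delta$ and $\tilde\eta=\tilde\sigma^2/(2\tilde\alpha)$. Write $\tilde z_k=X_{t_k}/\sqrt{\tilde\eta}$.
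\item Divide $\mathcal M$ into epochs of $l=\lceil\sqrt n\rceil$ consecutive indices, the last one possibly shorter. Put $\hat c_1=0$.
\item For $k$ in epoch $i$, let $u_k$ be the smallest maximizer of $r_{\hat c_i}(\tilde z_k,u)+P_uv_{\hat c_i,\tilde d}(\tilde z_k)$ over $u\in[\tilde d,\infty]$, and take
\[
\Delta_k=\tilde\alpha^{-1}\min\{u_k+n^{-1},\;\tilde d+\log n\}.
\]
\item Let $\hat c_{i+1}$ be the average of $h(u_k)$ over the first $i$ epochs.
\end{enumerate}
All spacings are positive and at least $\delta$, and the total span is $O_P(n\log n)$. Step~4 is in the spirit of the sequential design algorithm of \citet{Wynn}. It steers the average of $h(u_k)$ to $c^*(\tilde d)$ even if the maximizers in (\ref{bell}) are not unique.

\head{Theorem 3.} {\it Let $\delta\ge0$. Use the above scheme and the estimator of Section~\ref{s2} with $j_\alpha=J(\alpha\delta)$ and $c_\alpha=c^*(\alpha\delta)$. Then both conclusions of Theorem~1 hold with these functions. In particular, uniformly on compact sets of parameters,
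\[
\lim_{n\to\infty}n^q\{E[\hat\alpha]-\alpha\}=0\quad\mbox{for every }q,\qquad
\lim_{n\to\infty}n\Var[\hat\alpha]=\frac{\alpha^2}{J(\alpha\delta)}.
\]}

Letting $n\to\infty$ and then $\epsilon\to0$ in Theorems~2 and~3 identifies $\alpha^2/J(\alpha\delta)$ as the local asymptotic minimax risk over all schemes and all estimators. Table~1 compares the constants. Its first entry is the minimum of (\ref{mom}), divided by $\alpha^2$, over exponential spacings. By Proposition~5(i), the relative gain from adaptation is positive for every separation and decays exponentially as $\alpha\delta\to\infty$.

\begin{table}[h]
\begin{center}
\begin{tabular}{lc}
\hline
Scheme and estimator&$n\times$ asymptotic variance$/\alpha^2$\\
\hline
Best Poisson rate, moment estimator&$\approx13.4$\\
Best uniform spacing&$1/a(s_*)\approx6.18$\\
Best non-adaptive scheme&$6<1/K(0)<1/a(s_*)$\\
Best scheme (Theorem 3)&$32/9\le1/J(0)<5$\\
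\hline
\end{tabular}
\caption{\small Estimation of the drift when $\delta=0$.}
\end{center}
\end{table}

\section{Conclusion}

We have obtained the exact asymptotic minimax risk for each parameter of the continuous time AR(1) process under a minimum separation. For the drift, the best renewal scheme uses at most two spacings, and adaptive sampling is strictly better. For the innovation variance, the shortest uniform spacing is optimal. In each case the bias can be made smaller than every power of $1/n$ at no cost in asymptotic variance.

The results assume Gaussian noise and recorded sampling times, and they count samples rather than elapsed time. We have no closed form for $J$. The block sizes were chosen for the proofs and are not tuned for moderate $n$.

\section{Appendix}

Throughout, $C$ denotes a constant that may change from line to line. Call a random variable $Y$ {\it tame} if $\|Y\|_q=O(n^\epsilon)$ for all $q\ge1$ and $\epsilon>0$. Tame variables are $\Ot(1)$. Averages, conditional expectations and products of a fixed number of tame variables are tame. By Burkholder's inequality, a sum of $n'\le n$ martingale differences has $L^q$ norm at most $C_q\sqrt{n'}$ times their largest $L^q$ norm, for $q\ge2$. Hence a sum of $n'$ tame martingale differences is $\sqrt{n'}$ times a tame variable. An intersection of $O(n)$ uniformly overwhelming events is overwhelming.

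Expanding the power, with $x=e^{-2s}$, gives for every integer $q\ge1$
\begin{equation}\label{lyap}
P_sz^{2q}-z^{2q}\le(1-x)\{-z^{2q}+C_q(1+z^{2q-2})\}\le C_q'.
\end{equation}
In particular, $P_sz^4-z^4\le(1-x)(-z^4+6z^2+3)\le16$. By (\ref{rec}) and (\ref{lyap}), $Ez_k^{2q}=O(n)$ for every $q$. So $z_k$ is tame under every scheme.

\head{Proof of Proposition 1.}
\prt{Part (i)} Let $\mathcal H_k=\sigma(t_0,X_{t_0},\dots,t_k,X_{t_k})$. If $\Delta_k$ is drawn from $F$ independently of the past, then
\begin{equation}\label{ren}
E[z_{k+1}^2-1\mid\mathcal H_k]=g(2\alpha)(z_k^2-1),\qquad E[z_kz_{k+1}\mid\mathcal H_k]=g(\alpha)z_k^2 .
\end{equation}
Sum over $n'$ consecutive indices of this kind. By the first identity, $\{1-g(2\alpha)\}\sum(z_k^2-1)$ is a sum of $n'$ tame martingale differences and two tame end terms. Since $g(2\alpha)<1$, the average of $z_k^2$ is $1+\Ot(n'^{-1/2})$. By the second identity, the average of $z_kz_{k+1}$ is $g(\alpha)+\Ot(n'^{-1/2})$. Take $n'=m$ and use the smoothness of $\Psi$ on the open set $\mathcal C$.\done

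\prt{Part (ii)} The matrix $E[I(z_k,s_k)\mid\mathcal H_k]=\int I(z_k,\alpha t)\,dF(t)$ is affine in $z_k^2$, with bounded coefficients. The martingale bound and the argument above, with $n'=N$, give
\[
\bar I=\int I(1,\alpha t)\,dF(t)+\Ot(n^{-1/2})=M(j_\alpha,c_\alpha)+\Ot(n^{-1/2}),
\]
by (\ref{avg}). As $sa'(s)$ and $sh'(s)$ are bounded, $j_\alpha$ and $c_\alpha$ are Lipschitz in $\log\alpha$. Part~(i) now yields (\ref{S}).\done

\head{Proof of Proposition 2.}
Let $\mathcal G_i=\mathcal H_{m+N+2im}$. Then $G$ is $\mathcal G_0$-measurable and $\mu_i$ is $\mathcal G_i$-measurable. The event $\Omega_0=\{|\mu_0-\mu|\le n^{-1/3}\}$ is overwhelming and depends only on the pilot block. On $\Omega_0$, the matrix $\tilde\Sigma=\Sigma(\tilde\theta)$ is bounded and tends uniformly to $\Sigma(\theta)$.

\prt{Derivatives of $G$} For $\vartheta=(\alpha',\sigma'^2)$, the $k$th term of $L(\vartheta)$ is, up to a term free of $\vartheta$,
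\[
-\frac12\log\gamma_k-\frac{(\xi_k-\beta_kz_k)^2}{2\gamma_k},\qquad
\beta_k=\frac{e^{-\alpha'\Delta_k}-e^{-s_k}}{\sqrt{1-e^{-2s_k}}},\quad
\gamma_k=\frac{\sigma'^2\alpha}{\sigma^2\alpha'}\,\frac{1-e^{-2\alpha'\Delta_k}}{1-e^{-2s_k}}.
\]
For complex $\alpha'$ with $|\alpha'-\alpha|\le\alpha/2$ we have $|e^{-\alpha't}-e^{-\alpha t}|\le|\alpha'-\alpha|\,te^{-\alpha t/2}$. Hence $|\beta_k|+|\gamma_k-1|\le C|\vartheta-\theta|$ near $\theta$, whatever the value of $\Delta_k$. So this term is holomorphic, and bounded by $C(1+\xi_k^2+z_k^2)$, on a complex ball of fixed radius about $\theta$. In particular its derivatives at $\theta$ are tame.

The function $g$ is holomorphic in the right half plane and $g'<0$ on $(0,\infty)$. Thus $\Psi$ extends holomorphically to a ball of fixed radius about $\mu$. Cauchy's estimates show that, on $\Omega_0$ and for $x$ in a smaller fixed ball,
\begin{equation}\label{cauchy}
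\|G^{(i)}(x)\|/i!\le HC_0^i\qquad(i\ge0).
\end{equation}
Here $C_0$ is a constant, and $H=CN^{-1}\sum_{k\in\mathcal M}(1+\xi_k^2+z_k^2)$ is tame.

\prt{Variance} The score $\nabla L(\theta)$ is a sum of tame martingale differences whose conditional covariances add up to $ND_\theta^{-1}\bar ID_\theta^{-1}$. By the information identity, $\nabla^2L(\theta)+ND_\theta^{-1}\bar ID_\theta^{-1}$ is also a sum of tame martingale differences. From (\ref{S}) and Proposition~1(i),
\begin{equation}\label{inf}
D_\theta^{-1}\bar ID_\theta^{-1}=\tilde\Sigma^{-1}+\Ot(n^{-1/5}).
\end{equation}
Consequently
\[
G'(\mu)=\{\mathrm{Id}+N^{-1}\tilde\Sigma\,\nabla^2L(\theta)\}\Psi'(\mu)=\Ot(n^{-1/5}).
\]
By (\ref{cauchy}) and Proposition~1(i), the terms with $i\ge2$ in (\ref{R}) are dominated by a geometric series with sum $\Ot(n^{-4/5})$. Expanding the other two terms about $\mu$, we obtain
\[
R=G(\mu)+G'(\mu)(\mu_1-\mu)+\Ot(n^{-4/5})=\theta+Z+\Ot(n^{-3/5}),
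\]
where $Z=1_{\Omega_0}N^{-1}\tilde\Sigma\,\nabla L(\theta)$. In particular $\hat\theta=R$ on an overwhelming event. Since $|\hat\theta|\le2n$ and $\sqrt nZ$ is tame, it follows that $\|\hat\theta-\theta-Z\|_2=o(n^{-1/2})$.

The factor $1_{\Omega_0}\tilde\Sigma$ is known before the main block begins. Hence $EZ=0$, and by (\ref{inf}) and the tameness of $\bar I$,
\[
nE[ZZ^\top]=\frac nN\,E\big[1_{\Omega_0}\tilde\Sigma D_\theta^{-1}\bar ID_\theta^{-1}\tilde\Sigma\big]\longrightarrow\Sigma(\theta).
\]
This gives the covariance. The martingale central limit theorem gives asymptotic normality, since the conditional covariance converges by (\ref{inf}) and tameness implies Lyapunov's condition.

\prt{Bias} For $1\le i\le p$, put $e_i=(\mu_i-\mu)1\{|\mu_i-\mu|\le n^{-1/3}\}$. The first half of each final block is not used in $\mu_i$. So (\ref{ren}) shows that $E[\mu_i\mid\mathcal G_{i-1}]-\mu$ is $g(2\alpha)^m$ times a tame variable. Since $\mu_i$ is tame and $e_i=\mu_i-\mu$ on an overwhelming event,
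\begin{equation}\label{ei}
\big\|E[e_i\mid\mathcal G_{i-1}]\big\|_2=O(n^{-q})\quad\mbox{for every }q.
\end{equation}
For $0\le i\le p$, let $R_i$ be $1_{\Omega_0}$ times the expression (\ref{R}) with $(\mu_1,\dots,\mu_p)$ replaced by
\[
(\mu+e_1,\dots,\mu+e_i,\mu,\dots,\mu).
\]
On $\Omega_0$, every argument of the multilinear maps now has norm at most $2n^{-1/3}$. By (\ref{cauchy}), $|R_p|\le2H$ for large $n$. Also $R_p=\hat\theta$ on an overwhelming event. Therefore $E\hat\theta-ER_p=O(n^{-q})$.

By multilinearity, $R_i-R_{i-1}$ is the product of $e_i$ and a $\mathcal G_{i-1}$-measurable matrix of norm at most $2C_0H$. So (\ref{ei}) gives $ER_p-ER_0=O(pn^{-q})$.

Finally, on $\Omega_0$, $R_0$ is the Taylor polynomial of $G$ of degree $p$ about $\mu_0$, evaluated at $\mu$. Thus
\[
|R_0-1_{\Omega_0}G(\mu)|\le H(C_0n^{-1/3})^{p+1},\qquad E[1_{\Omega_0}G(\mu)]=\theta P(\Omega_0)+EZ=\theta+O(n^{-q}).
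\]
As $p\to\infty$ and $q$ is arbitrary, the claim follows.\done

\head{Proof of Proposition 3.}
Let $\Lambda(s)=\coth s-1/s$. From $h(s)=s\coth s-s$ we get
\[
h'=-h(1+\Lambda)<0,\qquad h''=2s\Lambda/\sinh^2s>0 .
\]
Since $a=sh/2$,
\begin{equation}\label{dr}
\partial_sr_c(1,s)=\tfrac12h'(s)\{\psi(s)-2c\},\qquad\psi=s-\frac1{1+\Lambda}+2h .
\end{equation}
The function $\psi-2h$ has the sign of $s-s_*$, because $s(1+\Lambda)-1=2s/(1-e^{-2s})-2$. As $a'=\frac12h'(\psi-2h)$, the function $a$ increases up to $s_*$ and decreases afterwards.

We claim that $\psi$ first strictly decreases and then strictly increases to infinity. The series $\Lambda(s)=\sum_{k\ge1}2s/(s^2+k^2\pi^2)$ shows that $\Lambda(s)/s$ decreases, $\Lambda'\le1/3$ and $\Lambda''\ge-2s/15$. Also $\Lambda'=s^{-2}-\sinh^{-2}s>0$. Now
\[
\psi'=1+\frac{\Lambda'}{(1+\Lambda)^2}+2h'
\]
is positive for $s\ge1$, since $h'(s)\ge h'(1)>-0.42$. On $[0,1]$,
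\[
\psi''\ge-\frac2{15}-\frac29+\frac{4\Lambda(1)}{\sinh^21}>0.5 .
\]
As $\psi'(0)=-2/3$, the claim follows. We shall use the rounded values
\[
a(s_*)=0.1619,\quad h(s_*)=0.4064,\quad\psi'(s_*)=0.167,\quad h(1)=0.3130,\quad\psi(1)=0.8645 .
\]
In particular $\psi$ increases on $[s_*,\infty)$.

\prt{Part (i)} A maximizer $\nu$ exists by weak compactness. For all $\nu'$ and $c$,
\begin{equation}\label{dual}
\Phi(\nu')=\int r_c(1,s)\,d\nu'-\frac12\Big(\int h\,d\nu'-c\Big)^2 .
\end{equation}
Thus $K(d)\le\max_{s\ge d}r_c(1,s)$ for all $c$. Now take $c=\int h\,d\nu$. As in the equivalence theorem of \citet{KW}, differentiate (\ref{dual}) from $\nu$ towards the point mass at $s$. This gives $r_c(1,s)\le K(d)$ for all $s\ge d$, and proves the formula for $K$.

By (\ref{dual}), every maximizer has $\int h\,d\nu'=c$ and is carried by the maximum points of $r_c(1,\cdot)$. By (\ref{dr}) and the shape of $\psi$, the only candidates are $d$ and the point where $\psi$ crosses $2c$ upwards. The weights are determined by $\int h\,d\nu'=c$. So the maximizer is unique and has at most two atoms, both finite.\done

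\prt{Part (ii)} The point mass at $s$ has value $a(s)$, so the only point mass that can be optimal is at $\bar s=\max(d,s_*)$. By Part~(i), it is optimal exactly when $\bar s$ maximizes $r_{h(\bar s)}(1,\cdot)$ on $[d,\infty]$.

If $d\ge s_*$, then $\psi(s)>\psi(d)\ge2h(d)$ for $s>d$, and the condition holds by (\ref{dr}). If $d<s_*$, note that $\psi$ crosses $2h(s_*)$ upwards at $s_*$. Thus $r_{h(s_*)}(1,\cdot)$ starts from $\frac12\{1-h(s_*)\}^2>0.176$, decreases, increases to the value $a(s_*)$ at $s_*$, and then decreases. Hence $d_*$ exists and is unique, and the condition holds exactly when $d\ge d_*$. For $d<d_*$ there must be two atoms. Both maximize $r_c(1,\cdot)$, which gives the stated equations.\done

\prt{Part (iii)} Take $c=0.425$. Then $r_c(1,0)<0.1654$. Since $\psi(s_*)=2h(s_*)<2c<\psi(1)$, the other local maximum $b$ of $r_c(1,\cdot)$ lies in $(s_*,1)$. By (\ref{dr}),
\[
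r_c(1,b)\le r_c(1,s_*)+\{h(s_*)-h(1)\}\{c-h(s_*)\}<0.1621+0.0018 .
\]
Both values are below $1/6$.\done

\head{Proof of Proposition 4.}
Write $T=T_{c,d}$ and $A(s)=s^2/(4\sinh^2s)$. The function $A$ strictly decreases from $A(0)=1/4$, and
\begin{equation}\label{A}
a(s)=A(s)(1-e^{-2s}),\qquad h(s)^2=4A(s)e^{-2s}.
\end{equation}

\prt{Part (i)} The set $\mathcal V$ is convex, and compact by the Arzel\`a--Ascoli theorem. By dominated convergence, $P_sv(z)$ is jointly continuous in $(s,v,z)\in[0,\infty]\times\mathcal V\times\mathbb R$. So $T_{c,d}v(z)$ is jointly continuous in $(c,d,v,z)$.

The absolute value of a normal variable increases stochastically with the absolute value of its mean. Hence $P_s$ preserves the class of even functions that are nondecreasing in $|z|$. For $v\in\mathcal V$, this class contains $r_c(\cdot,s)+P_sv$. By (\ref{A}) it also contains
\[
\tfrac14z^2-r_c(z,s)-P_sv(z)=P_s(\tfrac14z^2-v)+\{\tfrac14-A(s)\}(1-e^{-2s})z^2+\mbox{const}.
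\]
Taking maxima and minima over $s$, we see that $v\mapsto Tv-Tv(0)$ maps $\mathcal V$ continuously into itself. The Schauder--Tychonoff theorem gives a fixed point $v$, which solves (\ref{bell}) with $\rho=Tv(0)$.

For any solution and any $\epsilon>0$, we have $0\le v\le z^2/4\le\epsilon z^4+1/(64\epsilon)$. The operator $T$ is monotone, commutes with adding constants, and satisfies $T(w+\epsilon z^4)\le Tw+\epsilon z^4+16\epsilon$. Therefore
\[
(T^k0)(0)\le(T^kv)(0)=k\rho\le(T^k0)(0)+16k\epsilon+\frac1{64\epsilon}.
\]
The choice $\epsilon=1/(32\sqrt k)$ gives (\ref{iter}), and hence the uniqueness of $\rho$.\done

\prt{Part (ii)} By (\ref{iter}), $\rho$ is a uniform limit of continuous functions of $(c,d)$. Since $r_c-c^2/2$ is affine in $c$, induction shows that $(T^k0)(z)-kc^2/2$ is convex in $c$. Thus $\rho(c,d)-c^2/2$ is convex, and $\rho(\cdot,d)$ is strictly convex. The assertions about $c^*$ and $J$ follow.

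The set of triples $(c,d,v)$ satisfying (\ref{bell}) is closed and has nonempty sections in the compact metrizable space $\mathcal V$. So it admits a Borel selection, by the Kuratowski--Ryll-Nardzewski theorem. By joint continuity, the smallest maximizer used in the sampling scheme is then Borel as well.\done

\head{Proof of Proposition 5.}
\prt{Part (i)} If $w\in\mathcal V$ and $Tw\le w+\kappa$, then $(T^k0)(0)\le(T^kw)(0)\le k\kappa$, and so $\rho\le\kappa$. For $w=A(d)z^2$, $s\ge d$ and any real $c$, (\ref{A}) gives
\begin{equation}\label{quad}
r_c(z,s)+P_sw(z)-w(z)\le A(d)-\tfrac14h(s)^2+\tfrac12\{h(s)-c\}^2 .
\end{equation}
With $d=0$ and $c=1/4$, the right side is $\frac9{32}-\frac14h(1-h)$. This covers all $s\ge0$, so $J\le9/32$ everywhere. For $c\le0$, the right side of (\ref{quad}) increases with $h(s)$ and is largest at $s=d$. Thus
\begin{equation}\label{neg}
r_c(z,s)+P_sw(z)-w(z)\le r_c(1,d)\qquad(c\le0,\ s\ge d).
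\end{equation}
For $d>0$ this gives $J(d)\le r_0(1,d)=a(d)\coth d\le K(d)\coth d$.

Now let $c=c^*(d)$, $v=v_{c,d}$ and
\[
\Gamma(z,s)=J(d)+v(z)-r_c(z,s)-P_sv(z)\ge0\qquad(s\ge d).
\]
Integrate over a standard normal $z$ and an independent $s\sim\nu_d$. The terms in $v$ cancel, and (\ref{dual}) gives $0\le E\,\Gamma\le J(d)-K(d)$.

Suppose that $J(d)=K(d)$, and let $b\in(0,\infty)$ be the largest atom of $\nu_d$. By continuity $\Gamma(\cdot,b)=0$. Hence, by (\ref{A}), $w-P_bw$ is constant for $w=v-A(b)z^2$. Integration against the normal law shows that the constant is zero. Then $w=P_{kb}w\to Ew(\xi)$ as $k\to\infty$, so $w$ is constant and $v=A(b)z^2$.

If $\nu_d$ has one atom, $\Gamma(0,\infty)\ge0$ gives $A(b)\le J(d)=a(b)$, contrary to (\ref{A}). If it has two atoms, take $d<s<b$. The coefficient of $z^2$ in $\Gamma(z,s)$ is $\{A(b)-A(s)\}(1-e^{-2s})<0$, contrary to $\Gamma\ge0$. Therefore $J(d)>K(d)$.\done

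\prt{Part (ii)} Consider the rule that takes $s=\infty$ when $z^2\le\frac12$, and $s=\frac12\log2$ otherwise. The next state $z'$ is $\xi$ in the first case and $(z+\xi)/\sqrt2$ in the second. The transition density is bounded away from zero on compact sets, and $E[z'^2\mid z]\le z^2/2+1$. By the geometric drift criterion \citep[Theorem 15.0.1]{MT}, the chain has a stationary law with finite second moment. Under this law put
\[
x=P(z^2\le\tfrac12),\qquad y=E[z^2;\,z^2\le\tfrac12].
\]
The equation $Ez'^2=Ez^2$ gives $E[z^2;\,z^2>\frac12]=1+x-2y$. At $s=\frac12\log2$ we have $h=\log2$ and $a=\frac14\log^22$. Averaging $\Gamma\ge0$ under the stationary law, we obtain
\begin{equation}\label{Jlow}
J(d)\ge E[z^2a(s)]+\tfrac12\Var h(s)=\tfrac14(\log2)^2\,(1+3x-2x^2-2y).
\end{equation}

Let $\varphi$ be the standard normal density. To four decimals, $\int_{-1}^1\varphi=0.6827$ and $\int_{-1}^1t^2\varphi(t)\,dt=0.1987$. In the first case,
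\[
P(z'^2\le\tfrac12\mid z)>0.52,\qquad E[z'^2;\,z'^2\le\tfrac12\mid z]\le\tfrac23\,2^{-3/2}\varphi(0)<0.1 .
\]
In the second case, use $1+t^2z^2/2\le\cosh(tz)\le e^{z^2/2}$ for $|t|\le1$. This gives
\begin{align*}
E[z'^2;\,z'^2\le\tfrac12\mid z]&=\tfrac12e^{-z^2/2}\int_{-1}^1t^2\cosh(tz)\varphi(t)\,dt<0.1,\\
P(z'^2\le\tfrac12\mid z)&\ge e^{-z^2/2}(0.68+0.099z^2)\ge\frac{1.558-0.34z^2}{e}\ge0.573-0.126z^2 .
\end{align*}
The middle inequality in the last line bounds a convex function of $z^2$ by its tangent at $z^2=2$. By stationarity, $y\le0.1$ and
\[
x\ge0.52x+0.573(1-x)-0.126(1+x-2y).
\]
Hence $x\ge x_0:=0.379+0.21y$. Since $x_0\le0.4$ and $x\le1$,
\[
3x-2x^2-2y\ge3x_0-2x_0^2-2y .
\]
The right side decreases in $y$ and equals $0.68$ at $y=0.1$. By (\ref{Jlow}), $J(d)\ge0.42(\log2)^2>0.2017$.\done

\head{Proof of Theorem 2.}
For $\omega\in[0,1]^2$, consider the curve $\theta_x=(\alpha e^{\omega_1x},\sigma^2e^{\omega_2x})$, $0\le x\le\epsilon$. Define $z_k$ and $s_k$ using $\theta_x$. Then $s_k\ge d=\alpha\delta$ along the whole curve. Given $U$, the density of the observations is a product of normal densities that are smooth in $x$. Its score is a square integrable martingale sum with mean zero, and the Fisher information is
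\[
\mathcal I(x)=\omega^\top I(0,\infty)\,\omega+\sum_{k=0}^{n-1}E_{\theta_x}\,\omega^\top I(z_k,s_k)\,\omega .
\]
The first term comes from $X_{t_0}$.

We use the van Trees inequality \citep{GL}. For such a family, a smooth function $\chi$, any estimator $\check\chi$, and a smooth density $f$ on $[0,\epsilon]$ vanishing at the ends, it states that
\[
\int E_{\theta_x}\{\check\chi-\chi(x)\}^2f(x)\,dx\ge\frac{\big(\int\chi'f\big)^2}{\int\mathcal If+\int f'^2/f}.
\]
Take $f(x)=(2/\epsilon)\sin^2(\pi x/\epsilon)$, for which $\int f'^2/f=4\pi^2/\epsilon^2$. It remains to bound $\mathcal I$. If $v\in\mathcal V$ and $r_c(\cdot,s)+P_sv\le v+\kappa$ for all $s\ge d$, then (\ref{rec}) gives, for every scheme,
\begin{equation}\label{tele}
\sum_{k=0}^{n-1}E\,r_c(z_k,s_k)\le n\kappa+Ev(z_0)-Ev(z_n)\le n\kappa+\tfrac14 .
\end{equation}

\prt{Drift} Take $c=c^*(d)$, $\omega=(1,1-c)$ and $\chi(x)=\alpha e^x$. By (\ref{dir}), (\ref{bell}) and (\ref{tele}), $\mathcal I\le nJ(d)+\frac14+\frac12c^2$. Since $\chi'\ge\alpha$, this proves (\ref{lb1}).

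For a non-adaptive scheme, $z_k$ is standard normal given $U$, so $E\,r_c(z_k,s_k)=E\,r_c(1,s_k)$. Taking for $c$ the minimizer in Proposition~3(i) gives $\mathcal I\le nK(d)+\frac12$.

\prt{Innovation variance} Take $\chi(x)=\sigma^2e^x$. If $d=0$, the choice $\omega=(0,1)$ gives $\mathcal I=(n+1)/2$. If $d>0$, write $a=a(d)$ and $h=h(d)$, and take
\[
c=h-\frac{2a}{1-h}=\frac{h(1-d\coth d)}{1-h}<0,\qquad\omega=\Big(\frac1{1-c},\,1\Big).
\]
By (\ref{dir}), (\ref{neg}) and (\ref{tele}),
\[
\mathcal I\le\frac{n\,r_c(1,d)+\frac14+\frac12c^2}{(1-c)^2}\le\frac{na}{(1-h)^2+2a}+1=\frac n{B(d)}+1 .
\]
This proves (\ref{lb2}).\done

\head{Proof of Theorem 3.}
By Propositions~4 and~5, $j_\alpha$ and $c_\alpha$ are continuous and $j_\alpha>0$. So by Proposition~2 it suffices to verify (\ref{S}). Sums over $k$ run over $\mathcal M$, and $i(k)$ is the epoch containing $k$. Write $J=J(\tilde d)$, $c^*=c^*(\tilde d)$ and
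\[
\bar h=\frac1N\sum_kh(u_k),\qquad Q=\frac1N\sum_kr_{\bar h}(\tilde z_k,u_k).
\]

\prt{Effect of the pilot error} Let $f$ be any of $a$, $h$, $e^{-s}$ and $\sqrt{1-e^{-2s}}$. Then $f$ is bounded and H\"older continuous of order $\frac12$, the function $sf'(s)$ is bounded, and $|f(s)-f(\infty)|\le Ce^{-s/2}$. Since $s_k=(\alpha/\tilde\alpha)\min\{u_k+n^{-1},\tilde d+\log n\}$, Proposition~1(i) gives
\begin{equation}\label{pert}
f(s_k)-f(u_k)=\Ot(n^{-2/5}),\qquad\tilde z_k-z_k=\Ot(n^{-2/5}).
\end{equation}
Hence, by (\ref{avg}),
\begin{equation}\label{IQ}
\bar I=M(Q,\bar h)+\Ot(n^{-2/5}).
\end{equation}

\prt{Summing the Bellman equation} For each epoch $i$, let $v_i\in\mathcal V$ be determined by the data available at its start. Put $z_{k+1}'=e^{-u_k}\tilde z_k+\sqrt{1-e^{-2u_k}}\,\xi_k$. With $v=v_{i(k)}$,
\begin{align*}
v(\tilde z_k)-P_{u_k}v(\tilde z_k)={}&\{v(\tilde z_k)-v(\tilde z_{k+1})\}+\{v(\tilde z_{k+1})-v(z_{k+1}')\}\\
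&+\{v(z_{k+1}')-P_{u_k}v(\tilde z_k)\}.
\end{align*}
The first terms telescope to $\Ot(1)$ in each of the $O(\sqrt n)$ epochs. Each second term is $\Ot(n^{-2/5})$, by (\ref{rec}), (\ref{pert}) and $|v(z)-v(z')|\le|z^2-z'^2|/4$. The third terms, multiplied by $1_{\Omega_0}$, are tame martingale differences. So the sum of the left sides over $k$ is $\Ot(n^{3/5})$.

First take $v_i=v_{\hat c_i,\tilde d}$. Then $u_k$ attains the maximum in (\ref{bell}), and $\rho(\hat c_i,\tilde d)\ge J$. Thus
\begin{equation}\label{low}
\frac1N\sum_kr_{\hat c_{i(k)}}(\tilde z_k,u_k)\ge J+\Ot(n^{-2/5}).
\end{equation}
Next take $v_i=v_{c^*,\tilde d}$ for all $i$. As $u_k\ge\tilde d$, (\ref{bell}) gives
\begin{equation}\label{up}
Q+\tfrac12(\bar h-c^*)^2=\frac1N\sum_kr_{c^*}(\tilde z_k,u_k)\le J+\Ot(n^{-2/5}).
\end{equation}

\prt{Replacing the running means} We use the regret bound for following the leader under squared loss \citep{CL}, in a form for epochs. Let $l_i$ be the length of epoch $i$, and $\bar h_i$ the mean of $h(u_k)$ over it. Let $S_i$ be the sum of squared deviations of the values $h(u_k)$ in the first $i$ epochs from their common mean, with $S_0=0$. The updating formula for a sum of squares is
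\[
S_i=S_{i-1}+\sum_{k:\,i(k)=i}\{h(u_k)-\hat c_i\}^2-\frac{l_i^2}{l_1+\dots+l_i}(\bar h_i-\hat c_i)^2 .
\]
The subtracted term is at most $l/i$. Summing over $i$, we get
\[
\sum_k\{h(u_k)-\bar h\}^2\ge\sum_k\{h(u_k)-\hat c_{i(k)}\}^2-l(1+\log n).
\]
So (\ref{low}) implies $Q\ge J+\Ot(n^{-2/5})$. Together with (\ref{up}), this yields
\[
Q-J=\Ot(n^{-2/5}),\qquad\bar h-c^*=\Ot(n^{-1/5}).
\]
Substitution in (\ref{IQ}) proves (\ref{S}).\done

\begin{thebibliography}{99}

\bibitem[A\"{\i}t-Sahalia and Mykland(2003)]{AM}
A\"{\i}t-Sahalia, Y. and Mykland, P.~A. (2003). The effects of random and discrete sampling when estimating continuous-time diffusions. {\it Econometrica}, 71:483--549.

\bibitem[Bosserhoff et~al.(2026)]{BFS}
Bosserhoff, F., Francisci, G., and Stelzer, R. (2026). Estimation of L\'evy-driven CARMA models under renewal sampling. arXiv:2603.06062.

\bibitem[Brandes and Curato(2018)]{BC}
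Brandes, D.-P. and Curato, I.~V. (2018). On the sample autocovariance of a L\'evy driven moving average process when sampled at a renewal sequence. arXiv:1804.02254.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL}
Cesa-Bianchi, N. and Lugosi, G. (2006). {\it Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Chang and Kuchibhotla(2026)]{CK}
Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\bibitem[Gill and Levit(1995)]{GL}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, 1:59--79.

\bibitem[Hern\'andez-Lerma and Lasserre(1996)]{HL}
Hern\'andez-Lerma, O. and Lasserre, J.~B. (1996). {\it Discrete-Time Markov Control Processes}. Springer.

\bibitem[Javeed and Hooker(2017)]{JH}
Javeed, A. and Hooker, G. (2017). Timing observations of diffusions. arXiv:1709.00771.

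\bibitem[Jiao and Han(2017)]{JiaoHan}
Jiao, J. and Han, Y. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

\bibitem[Kiefer and Wolfowitz(1960)]{KW}
Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. {\it Canadian Journal of Mathematics}, 12:363--366.

\bibitem[Kise\v{l}\'ak and Stehl\'{\i}k(2008)]{KS}
Kise\v{l}\'ak, J. and Stehl\'{\i}k, M. (2008). Equidistant and D-optimal designs for parameters of Ornstein--Uhlenbeck process. {\it Statistics \& Probability Letters}, 78:1388--1396.

\bibitem[Koltchinskii and Li(2023)]{KL}
Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

\bibitem[Li and Zhao(2024)]{LZ}
Li, X. and Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.

\bibitem[Meyn and Tweedie(1993)]{MT}
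Meyn, S.~P. and Tweedie, R.~L. (1993). {\it Markov Chains and Stochastic Stability}. Springer.

\bibitem[Srivastava and Li(2013)]{SL}
Srivastava, R. and Li, P. (2013). Effect of sampling on the estimation of drift parameter of continuous time AR(1) processes. arXiv:1307.6865.

\bibitem[Strey(2018)]{Strey}
Strey, H.~H. (2018). On the estimation of parameters from time traces originating from an Ornstein--Uhlenbeck process. arXiv:1805.05977.

\bibitem[Tang and Chen(2009)]{TC}
Tang, C.~Y. and Chen, S.~X. (2009). Parameter estimation and bias correction for diffusion processes. {\it Journal of Econometrics}, 149:65--81.

\bibitem[Wynn(1970)]{Wynn}
Wynn, H.~P. (1970). The sequential generation of D-optimum experimental designs. {\it Annals of Mathematical Statistics}, 41:1655--1664.

\bibitem[Yu(2012)]{Yu}
Yu, J. (2012). Bias in the estimation of the mean reversion parameter in continuous time models. {\it Journal of Econometrics}, 169:114--122.

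\bibitem[Zagoraiou and Baldi~Antognini(2009)]{ZB}
Zagoraiou, M. and Baldi~Antognini, A. (2009). Optimal designs for parameter estimation of the Ornstein--Uhlenbeck process. {\it Applied Stochastic Models in Business and Industry}, 25:583--600.

\bibitem[Zhu and Stein(2005)]{ZS}
Zhu, Z. and Stein, M.~L. (2005). Spatial sampling design for parameter estimation of the covariance function. {\it Journal of Statistical Planning and Inference}, 134:583--603.

\end{thebibliography}

\end{document}
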